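# ON LEAST SQUARES GROUPING IN TREES AND GRAPHS OF BOUNDED TREEWIDTH

Claude

*Autonomous unpublished manuscript*

Suppose that the K vertices of a graph carry weights and d-dimensional measurements. How quickly can they be divided into connected groups with the least sum of squares within groups? Two problems are solved exactly for rational data. On a tree, with any number of groups and a fixed charge for each, the time is $K^{O(d)}$. On a graph of treewidth τ, with G groups, it is $K^{O(Gd\tau\log G)}$. Both bounds omit a fixed polynomial in the length of the input. Under the Exponential Time Hypothesis both exponents are of the best possible order, the first for large d and the second for large τ ≥ 2G.

## 1. INTRODUCTION

Districts on a map, stations along a river and species in a phylogeny are usually to be grouped only with their neighbors. Fisher [10] called a grouping problem with such side conditions *restricted*. He solved the case of scalar measurements in a prescribed linear order, and doubted that restrictions could be treated in a general way. He also asked for measurements in several dimensions, and suggested that a cost of detail might determine the number of groups. This paper takes up the three questions together.

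There are K ≥ 2 elements, forming the vertices of a graph. Element i has a rational weight $w_i>0$ and a measure $a_i\in\mathbb Q^d$. A partition into nonempty groups is *connected* if each group induces a connected subgraph. Its squared distance is

$$D=\sum_{i=1}^K w_i\,|a_i-\bar a_i|^2, \tag{1}$$

where $\bar a_i$ is the weighted mean of the group containing i. The length of the input in bits is L. Logarithms are to base 2, and the constants implied in exponents are absolute.

Without side conditions, the groups of a best partition are separated by hyperplanes. Inaba, Katoh and Imai [14] used this to reduce the problem with G groups to $K^{O(Gd)}$ candidates. Connectedness destroys the separation. In practice one often cuts a spanning tree by a heuristic rule [1]. Exact methods on trees are known when the centers are given [16] or must be chosen among the data points [8]. For criterion (1) itself there is an exact dynamic program over subsets [19], but even a tree can have exponentially many connected subsets.

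The approach taken here regards the unknown means as parameters of a dynamic program and counts the ways in which the program can run. With one parameter, polynomial counts were obtained by Fernández-Baca and Slutzki [9] for graphs of bounded treewidth. Hrubeš and Yehudayoff [12] have related bounds for formulas. With p parameters, counting one level of the computation at a time, as in Mulmuley [17], gives $K^{O(p\log K)}$ at fixed treewidth. The bounds for shortest paths with several parameters [2], [11] are also quasi-polynomial. The main step of this paper removes the factor log K from the exponent when the treewidth is bounded.

Sections 2 and 3 state the results, and Section 4 gives the algorithms. The lower bounds are proved in the Appendix.

## 2. THE PROBLEM ON A TREE

Consider a star with unit weights, whose center has measure 10 and whose leaves have measures 0, 0, 0 and 9. A connected partition into two groups must detach one leaf. Detaching a 0 gives D = 90.75, and detaching the 9 gives D = 75. The best partition therefore has one group lying within the range of the other, and no threshold will find it.

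Fisher's recursion is no more directly applicable. On a path it tries all K possibilities for the group containing the last element. On a star there are $2^{K-1}$ possibilities for the group containing the center. It turns out that on every tree only $K^{O(d)}$ of these possibilities need be tried when each group incurs the same charge.

> **Theorem 1.** Let the graph be a tree.
>
> (a) Given a rational λ ≥ 0, a connected partition minimizing D + λ × (number of groups) can be found in time $K^{O(d)}L^{O(1)}$.
>
> (b) Given G with 2 ≤ G ≤ K, a connected partition into exactly G groups minimizing D can be found in time $K^{O(d\log G)}L^{O(1)}$.

Part (a) is polynomial in every fixed dimension. It places no bound on the number of groups, the degrees of the tree, or the precision of the data.

## 3. THE PROBLEM ON A GRAPH OF BOUNDED TREEWIDTH

A *tree decomposition* of a graph is a tree whose nodes carry sets of elements, called *bags*. Every element, and every pair of adjacent elements, lies in some bag. The bags containing any given element form a subtree. The *width* is the largest size of a bag minus one, and the *treewidth* is the least possible width. Trees, series-parallel networks and grids with a bounded number of rows all have bounded treewidth. Once cycles are present, the number of connected partitions can be exponential even for two groups.

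> **Theorem 2.** Let the graph have treewidth at most τ, where τ ≥ 1, and let G ≥ 2. In time
> $$K^{O(Gd\tau\log G)}L^{O(1)}$$
> one can find a connected partition into G groups minimizing D, or report that there is none.
>
> The same bound holds if the groups are numbered and connectedness is supplemented or replaced by a list of permitted groups for each element and a list of permitted pairs of groups for each edge.

The last clause allows adjacent elements to be forced together or apart. It also allows the groups to be required to respect a partial order whose diagram is contained in the graph.

Many problems become solvable in linear time when the treewidth is fixed, so one might hope to remove τ from the exponent. The next theorem rules this out under the *Exponential Time Hypothesis* [13]. This hypothesis asserts that, for some $\delta_0>0$, no deterministic algorithm decides satisfiability of 3-CNF formulas in n variables in time $O(2^{\delta_0n})$.

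> **Theorem 3.** Assume the Exponential Time Hypothesis. There are constants δ > 0, $\tau_0$ and $d_0$ with the following properties.
>
> (a) For any fixed G ≥ 2, d ≥ 1 and $\tau\ge\max(2G,\tau_0)$, no deterministic algorithm finds a best connected partition into G groups on all graphs of treewidth at most τ in time $O(L^{\delta Gd\tau\log G})$.
>
> (b) For any fixed $d\ge d_0$, no deterministic algorithm solves the problem of Theorem 1(a) in time $O(L^{\delta d})$.

In the stated range, then, every factor of the exponent in Theorem 2 is needed, including log G.

## 4. METHODS OF SOLUTION

Three lemmas lead to Theorems 1 and 2. The first says that an overlay of convex partitions of $\mathbb R^p$ can be counted p partitions at a time. Its proof names a convex set by its least point, a device familiar from Wegner [20] and from the counting arguments of Clarkson and Shor [6].

> *Overlay Lemma:* Let $\Pi_1,\dots,\Pi_n$, with n ≥ p, be partitions of $\mathbb R^p$ into finitely many convex sets. For a set J of indices, let N(J) be the number of nonempty cells in the common refinement of the $\Pi_j$ with j ∈ J. Then
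> $$N(\{1,\dots,n\})\le\sum_{|J|=p}N(J). \tag{2}$$

*Proof.* Choose one point from each cell of the full refinement. For each class A of each partition, let $\hat A$ be the convex hull of the chosen points lying in A. It is a compact subset of A.

Consider a cell $E=A_1\cap\dots\cap A_n$, where $A_j\in\Pi_j$. The set $\hat A_1\cap\dots\cap\hat A_n$ is nonempty and compact. Let z be its lexicographically least point, and let Z be the convex set of all points lexicographically less than z.

The sets $\hat A_1,\dots,\hat A_n,Z$ have no common point. By Helly's theorem, some p + 1 of them have none. These must include Z, since all the others contain z. Hence there is a set J of p indices for which z is the least point of $\bigcap_{j\in J}\hat A_j$.

The set J and the cell $\bigcap_{j\in J}A_j$ thus determine z. They also determine E, because z ∈ E. This proves (2). ∎

Now consider a computation arranged on a rooted tree in which each node has at most two children. Its input is a point $\theta\in\mathbb R^p$. Each node asks at most q questions, q ≥ 1, of the form "is ℓ(θ) ≥ 0?", with ℓ affine. The questions at a node are determined by the answers at its proper descendants. The collection of all answers is the *record* of θ.

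> *Record Lemma:* If the tree has height h, at most $(22q)^{p(h+1)}$ different records occur.

*Proof.* For a node t, let $\Pi_t$ classify the points θ by the answers at t and its descendants. Each class is exactly the solution set of the inequalities it records, so it is convex.

Let $N_r$ be the largest number of cells in the common refinement of at most p partitions $\Pi_t$, taken at nodes of height at most r. Put $N_{-1}=1$.

Any p such nodes have at most 2p children, each of height at most r − 1. Apply (2) to the partitions of the children, adding trivial partitions if necessary. Their common refinement has at most
$$\binom{2p}{p}N_{r-1}\le4^pN_{r-1}$$
cells.

Within one of these cells, the questions at the p nodes are fixed. There are at most pq questions, and each divides $\mathbb R^p$ into at most two convex sets. By (2) again, they have at most $\binom{pq}{p}2^p\le(2eq)^p$ combinations of answers. Consequently
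$$N_r\le(8eq)^pN_{r-1}\le(22q)^pN_{r-1}.$$
The number of records is at most $N_h$. ∎

The number of nodes on a level does not enter this recurrence. That is the source of the improvement over counting a whole level at once.

To apply the lemma we describe side conditions in a common form. A *labelling* gives a label to each element. A *local condition with m states*, m ≥ 2, consists of the following.

- A set of m states, and a map from the states onto the labels.
- A test on the state of each element, and a test on the pair of states at each edge.
- A nonnegative integer *size* for each label, and a prescribed total R < m. These are all zero unless specified.

A labelling is *admissible* if its sizes add to R and it arises from an odd number of assignments of states that pass all the tests. When the states are the labels themselves, the second requirement just says that the tests are passed.

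> *Candidate Lemma:* Let a local condition with m states be given on a graph of treewidth at most τ, where τ ≥ 1. For each element and label let a cost be given as a rational affine function of $\theta\in\mathbb R^p$, the cost of a labelling being the sum over elements. In time $K^{O(p\tau\log m)}L^{O(1)}$ one can compute a list of $K^{O(p\tau\log m)}$ admissible labellings that contains a cheapest admissible labelling for every θ. The list is empty if no labelling is admissible.

*Proof.* A decomposition of width at most 2τ + 1 can be found in time $2^{O(\tau)}K$ [15]. A decomposition of width k can be changed in polynomial time into a rooted binary one of width at most 3k + 2 and height O(log K) [4]. We therefore have a binary decomposition of height O(log K) whose bags have at most β = 6τ + 6 elements.

For a node t, let $\partial_t$ be the intersection of its bag with the bag of its parent. At the root, $\partial_t$ is empty. Let $U_t$ be the rest of the bag of t. Let $V_t$ consist of the elements outside $\partial_t$ that occur in bags at or below t. All neighbors of $V_t$ lie in $V_t\cup\partial_t$. If t has children t′ and t″, then $V_t$ is the disjoint union of $U_t$, $V_{t'}$ and $V_{t''}$, and no edge joins the last two sets.

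The *signature* of a labelling x of $V_t$ is a vector over the field with two elements, with one entry for each assignment of states to $\partial_t$. The entry is the parity of the number of extensions of that assignment to $V_t$ which give the labels x and pass every test involving an element of $V_t$.

Write x = (y, x′, x″) according to the three parts of $V_t$. An entry of the signature of x is a sum over the assignments of states to $U_t$ that give y and pass the tests within the bag involving $U_t$. Each term is the product of an entry for x′ and an entry for x″. For fixed y, the signature of x is therefore bilinear in the signatures of x′ and x″. A missing child is treated as having one empty labelling, with signature 1.

Fix θ. Working upward, we keep a short list at each node for each total size 0, …, R, by the greedy basis method of Bodlaender, Cygan, Kratsch and Nederlof [3]. At t, form all triples (y, x′, x″) with x′ and x″ taken from the lists of the children. Compare the costs of every pair of triples. For each total size, scan the triples in order of increasing cost, breaking ties by a fixed rule. Keep a triple when its signature is outside the span of those already kept for that total.

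We claim that the signature of any labelling x of $V_t$, of total size at most R, is a sum of signatures of kept labellings that have the same total size and cost no more than x. To see this, expand the signatures of x′ and x″ by induction. Bilinearity expresses the signature of x as a sum of signatures of scanned triples, each with the same total size as x and no greater cost. The signature of each such triple is in turn a sum of signatures of triples kept no later in the scan. This proves the claim.

At the root a signature is a single bit. The claim shows that the list for total R holds a cheapest admissible labelling if there is one, and is empty otherwise.

Each list has at most $m^\beta$ members, so there are at most $m^{3\beta+2}$ triples at a node. Comparing them takes at most $q=m^{6\beta+4}$ affine questions, and these are determined by the answers below the node. By the Record Lemma, the number of records is $K^{O(p\tau\log m)}$.

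It remains to enumerate the records. Run the procedure without specifying θ, and try both answers to each question. Abandon a branch as soon as its weak and strict inequalities have no common solution, which linear programming detects in polynomial time. Every surviving branch extends to a record, and each branch has $K^{O(1)}q$ questions. The search therefore takes the stated time. The outputs at the root form the required list. ∎

*Proof of Theorem 2.* Try each choice of distinct representatives $r_1,\dots,r_G$ for the groups. There are at most $K^G$ choices.

Connectedness is expressed by the parity device of Cygan and others [7]. A state is a pair (g, σ), where g is the label of a group and σ is 0 or 1. Require $r_g$ to have state (g, 0), and require adjacent elements with the same label to have the same σ. A labelling that gives each $r_g$ the label g then arises from $2^z$ passing assignments, where z is the number of components of groups that contain no representative. This number is odd exactly when every group is connected.

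Lists of permitted groups and pairs are further tests. If connectedness is not wanted, omit σ. In every case m ≤ 2G.

Take $\theta=(\mu_1,\nu_1,\dots,\mu_G,\nu_G)$, with $\mu_g\in\mathbb R^d$ and $\nu_g\in\mathbb R$, so that p = G(d + 1). Let the cost of giving label g to element i be

$$w_i\left(|a_i|^2-2a_i\cdot\mu_g+\nu_g\right). \tag{3}$$

When $\nu_g=|\mu_g|^2$, this equals $w_i|a_i-\mu_g|^2$. Compute D for every labelling supplied by the Candidate Lemma, and retain the best.

To check optimality, take a best partition, with value $D^*$, and choose representatives from its groups. Let the $\mu_g$ be its means and put $\nu_g=|\mu_g|^2$. At this θ some listed labelling costs at most $D^*$. Replacing the $\mu_g$ by the means of that labelling's own groups cannot increase the sum of squares. Its squared distance is therefore at most $D^*$. ∎

*Proof of Theorem 1.* Root the tree. For (a), let $M_v$ be the least value of the objective on the subtree at v. Say that u *hangs from* a set C if u is outside C and its parent is in C. Then

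$$M_v=\lambda+\min_C\Big(\min_\mu\sum_{i\in C}w_i|a_i-\mu|^2+\sum_{u\text{ hangs from }C}M_u\Big), \tag{4}$$

where C ranges over the connected subsets of the subtree that contain v.

At a leaf, $M_v=\lambda$. Suppose that $M_u$ is known at all proper descendants of v. Use three labels, which are also the states: *inside*, *hanging* and *below*. The element v must be inside. A child of an inside element must be inside or hanging, and a child of any other element must be below. The admissible labellings correspond exactly to the sets C.

Give an inside element the cost (3) with a single pair (μ, ν), a hanging element u the cost $M_u$, and an element below the cost zero. Apply the Candidate Lemma with m = 3, τ = 1 and p = d + 1. By the last paragraph of the preceding proof, one of its $K^{O(d)}$ sets attains the minimum in (4).

Each $M_u$ is the value of an actual partition, so it has polynomially many bits. At most K applications of the lemma therefore give the optimum, and a partition attaining it, in the stated time.

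For (b), let $M_v(g)$ be the least squared distance for g connected groups in the subtree at v, where g ≤ G. Replace the hanging label by labels of sizes j = 1, …, G − 1. At u, the label of size j has cost $M_u(j)$, and is forbidden if the subtree at u has fewer than j elements. To compute $M_v(g)$, prescribe the total R = g − 1 and omit λ. Now m = G + 1, and the bound follows in the same way. ∎

## 5. GENERALIZATION

The Candidate Lemma does not depend on the use of squared error. Attach a vector in $\mathbb Q^p$ to each element and label, and let P be the convex hull of the vector sums of the admissible labellings. Each vertex of P is the unique minimizer of some linear function, so each is represented in the list. Thus P has $K^{O(p\tau\log m)}$ vertices, and any convex function of the vector sum can be maximized with that many evaluations.

Three limitations should be stated.

- The constants in the exponents are large, and no claim of practical speed is made.
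- The instances proving Theorem 3 have weights of very different magnitudes. The theorem is not asserted for equal weights.
- Theorem 1(b) is only quasi-polynomial when G grows with K. This paper does not settle whether a tree can always be divided optimally into an exactly prescribed number of groups in polynomial time, even for d = 1.

## APPENDIX: PROOF OF THE LOWER BOUNDS

The mean of a group contributes a negative square to D. We use that square to force many copies of the variables of a formula to agree. The first lemma below does this for k variables with a single square. Its use of widely separated scales follows the lower bounds for parametric shortest paths [5], [11].

Consider a forest of at most N *registers*, each having a *level* among 1, …, k. Every level occurs. A register v of level t has exactly one child v(u) of each level u < t, and no other children. A tree whose root has level t thus contains $2^{t-1}$ registers.

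Register v holds an integer $y_v$ with $0\le y_v<Y$. Write $\operatorname{av}_t$ for the average over the registers of level t. Put $B=4Nk^2Y^2$ and

$$s=\sum_tB^{-t}\operatorname{av}_t y_v,\qquad
c=\sum_t\operatorname{av}_t\Big(B^{-2t}y_v^2+2\sum_{u<t}B^{-t-u}y_vy_{v(u)}\Big). \tag{5}$$

> *Agreement Lemma:* If the registers within each level agree, then $c-s^2=0$. Otherwise $c-s^2\ge B^{-2k}/(4N)$.

*Proof.* Let $\bar y_t$ and $\sigma_t^2$ be the mean and variance at level t. Expansion gives

$$c-s^2=\sum_tB^{-2t}\sigma_t^2+2\sum_{u<t}B^{-t-u}\operatorname{av}_t\big[y_v(y_{v(u)}-\bar y_u)\big]. \tag{6}$$

This vanishes when every level agrees. Otherwise let r be the first level that does not. If n integers are not all equal, their variance is at least $(n-1)/n^2$. The first sum is therefore at least $B^{-2r}/(2N)$.

In the second sum, the terms with u < r vanish. The others have t + u ≥ 2r + 1, so they contribute at most $k^2Y^2B^{-2r-1}=B^{-2r}/(4N)$ in absolute value. ∎

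The second lemma converts objectives of this kind into squared distances. Elements will be of three kinds: *anchors*, *switches* and *blanks*. Each anchor has a type among 0, …, J, and every type occurs. Each switch i has a type j(i) among 1, …, J, a rational number $c_i$, and a vector $s_i\in\mathbb Q^d$ with nonnegative first coordinate.

Call a partition *regular* if the following hold.

- Each group contains anchors of exactly one type, called the type of the group.
- There is just one group of each type j ≥ 1.
- Each switch i lies in a group of type 0 or j(i).

For a regular partition let $X_j$ be the set of switches in the group of type j, and put

$$\Phi=\sum_{j=1}^J\Big(\sum_{i\in X_j}c_i-\Big|\sum_{i\in X_j}s_i\Big|^2\Big). \tag{7}$$

> *Anchoring Lemma:* Given these data and a rational ε > 0, one can compute in polynomial time positive rational weights, rational measures and a rational λ > 0 such that:
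>
> (i) every regular partition has D < λ;
>
> (ii) every partition that puts anchors of different types in one group has D > (K + 1)λ;
>
> (iii) of two regular partitions whose values of Φ differ by at least ε, the one with smaller Φ has smaller D.

*Proof.* Increase the first coordinates of the $s_i$ slightly, making them positive and changing every value of Φ by less than ε/4. A perturbation with polynomially many bits suffices.

Let H be a large perfect square, and let $e_1$ be the first unit vector. Anchors of type j have measure $-je_1$. Each anchor of type 0 has weight $H^2$. For each j ≥ 1, the anchors of type j share the total weight H equally. Blanks have measure 0 and weight $H^{-2}$. For a switch of type j put

$$w_i=\frac{2js_{i1}-c_i/H}{j^2},\qquad a_i=-je_1+\frac{s_i}{w_i}.$$

The weight is positive for large H, and

$$w_i(a_i+je_1)=s_i,\qquad w_i|a_i+je_1|^2=w_i|a_i|^2+c_i/H. \tag{8}$$

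In a regular partition, the contribution to D of a group of type j is

$$\sum w_i|a_i+je_1|^2-\frac{\big|\sum w_i(a_i+je_1)\big|^2}{\sum w_i},$$

with the sums taken over the group. The denominator is H + O(1) when j ≥ 1, and at least $H^2$ when j = 0. By (8),

$$D=\sum_{\text{switches}}w_i|a_i|^2+\Phi/H+O(H^{-2}), \tag{9}$$

where Φ is computed from the perturbed vectors. The first term does not depend on the partition, and is O(1) as H grows.

Two anchors of different types each have weight at least H/K and are at distance at least 1. Putting them together makes D at least H/(2K).

All implied constants have polynomially many bits. So some H with polynomially many bits, together with $\lambda=\sqrt H$, gives (i)–(iii). ∎

*Proof of Theorem 3(a).* Take $\tau_0\ge20$, and put

$$b=\Big\lfloor\frac{\tau-G-4}{2}\Big\rfloor\ge\frac\tau8,\qquad
\kappa=(G-1)\,d\,b\,\lfloor\log G\rfloor\ge\frac{Gd\tau\log G}{32}.$$

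Given a 3-CNF formula with n variables, let k = ⌈n/κ⌉.

*Registers.* A register consists of b digits in base G, so $Y=G^b$. We build one forest for each pair (j, r) with 1 ≤ j ≤ G − 1 and 1 ≤ r ≤ d. Give each variable a distinct address consisting of a forest, a level, a digit position and one of the ⌊log G⌋ lowest binary places of that digit. There are κk ≥ n addresses.

Start each forest with one tree of level k. For each occurrence of a variable in a clause, add to the variable's forest a fresh tree whose root has the variable's level. The occurrence is read from that root. Call a setting of all the digits *feasible* if the values so read satisfy every clause. Feasible settings exist, because different occurrences use different trees.

Let Ψ be the sum of $c-s^2$ over the forests, using a common bound N on their sizes. By the Agreement Lemma, some feasible setting has Ψ = 0 exactly when the formula is satisfiable. Every nonzero value of Ψ is at least $\varepsilon=B^{-2k}/(4N)$.

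*Tables.* We record this problem in tables. A table has a type j ≥ 1, a scope of at most three digits, and a list of rows. A row specifies values for those digits and carries a number and a vector. Different rows specify different values.

Expand (5) for forest (j, r) in terms of the digits. For each monomial of c, make a table of type j with all possible rows, each carrying the value of the monomial and the zero vector. For each monomial of s, make a table of type j with all possible rows, each carrying the number zero and the value of the monomial times the r-th unit vector. For each clause, make a table of type 1 containing only the rows that satisfy it, each carrying zeros.

Every scope lies in one register, or in a register and its child, or consists of the digits read by one clause.

*The graph.* Take one anchor of each type 0, …, G − 1, called its *hub*. Represent each digit by a blank adjacent to all the hubs. For each table of type j, add the following elements.

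1. For each row, a switch of type j carrying the number and vector of the row, adjacent to hubs 0 and j.
2. One anchor of type j, adjacent to all these switches.
3. For each switch z and each digit v to which its row assigns 0, an anchor of type 0 adjacent to z and v.
4. For each switch z and each digit v to which its row assigns g ≠ 0, a new blank f adjacent to hubs 0 and g, an anchor of type 0 adjacent to z and f, and an anchor of type g adjacent to f and v.

Consider a partition into G connected groups that does not mix types of anchors. Since there are G types, each group contains all the anchors of one type. A switch of type j is adjacent only to anchors of types 0 and j, so the partition is regular. Read the value of each digit as the type of its group.

Each anchor other than a hub must have a neighbor in its own group. By item 2, each table of type j has a switch z in group j. Consider a digit v in its scope. If the row of z assigns it 0, item 3 forces v into group 0. If the row assigns it g ≠ 0, item 4 forces f into group 0 and then v into group g. Thus the row of z gives the actual values of the digits, and z is unique in its table. The setting is feasible, and Φ = Ψ.

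Conversely, take a feasible setting, and put each digit in the group named by its value. In a table of type j, put the matching switch in group j and its blanks f in group 0. Put each other switch in group 0, and each of its blanks f in the corresponding group g. Every switch and blank is now adjacent to its own hub, and every other anchor is adjacent to a switch or blank of its own group. This partition is connected and regular.

Apply the Anchoring Lemma. By (i) and (ii), a best connected partition does not mix types, so it is regular. By (iii), it has Φ = 0 exactly when the formula is satisfiable.

*Treewidth.* Delete the hubs. Take a bag for each register and for each parent-child pair of registers, linked as in the forests. For each clause, take a bag of the digits it reads and link it to the bags of the corresponding roots. No cycle is formed, since each tree serves at most one clause.

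The elements added for one table induce a tree, and their only remaining outside neighbors are the digits of the scope. Decompose this tree with bags of size two, add the scope to every bag, and attach the result to a bag containing the scope.

Finally, link the separate pieces and add all the hubs to every bag. No bag has more than G + max(2b, 5) ≤ τ elements.

*Running time.* We may assume that there are $O(n^3)$ clauses. For fixed G, d and τ, both the construction time and L are $O((2^kn)^\gamma)$, with γ an absolute constant. An algorithm with time $O(L^{\delta Gd\tau\log G})$ would decide satisfiability in time

$$2^{(\gamma/\kappa+32\gamma\delta)n}$$

times a polynomial in n. For large $\tau_0$ and small δ this contradicts the hypothesis. ∎

*Proof of Theorem 3(b).* Take a 3-CNF formula with n variables and Q clauses, in which every variable occurs. Divide the variables into d nonempty blocks of at most ⌈n/d⌉ each. Encode an assignment to block r by a nonnegative integer $y_r$, and let $n_r$ be the number of clauses meeting that block.

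An *option* for a clause is an assignment to the blocks it meets that satisfies it. Give the option the number $\sum y_r^2/n_r$ and the vector $\sum y_re_r/n_r$, where the sums are over those blocks and $e_r$ is the r-th unit vector.

Choose one option for each clause. The sum of the numbers, minus the squared length of the sum of the vectors, equals the sum over blocks of the variance of the values chosen for that block. This objective is zero when the choices agree, and at least 1/(2Q) otherwise.

Build a tree with a central anchor of type 1 and one path leaving it for each clause. Sort the options of the clause by the first coordinates of their vectors. Along the path place switches of type 1 that carry the successive differences of the numbers and vectors, and end the path with an anchor of type 0. Cutting the path once then selects an option.

Let $s^0$ be the sum of the vectors of the first options, and replace each $c_i$ by $c_i-2s^0\cdot s_i$. Every partition with exactly one cut on each path is regular, and its Φ differs from the objective above by a constant.

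Apply the Anchoring Lemma with ε = 1/(2Q), and use its λ as the charge per group. With one cut on each path, the total cost is less than (Q + 2)λ ≤ (K + 1)λ. Leaving a path uncut costs more than this, by (ii). Cutting every path and making a further cut costs at least (Q + 2)λ. A best partition therefore has one cut on each path, and by (iii) it decides satisfiability.

For fixed d, the construction time and L are $O((2^{n/d}n)^\gamma)$, with γ an absolute constant. An algorithm with time $O(L^{\delta d})$ would decide satisfiability in time $2^{(\gamma/d+\gamma\delta)n}$ times a polynomial in n. For large $d_0$ and small δ this is again a contradiction. ∎

## REFERENCES

[1] Assunção, R. M., Neves, M. C., Câmara, G., and da Costa Freitas, C., "Efficient regionalization techniques for socio-economic geographical units using minimum spanning trees," *International Journal of Geographical Information Science*, 20 (2006), 797–811.

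[2] Barth, F., Funke, S., and Proissl, C., "An upper bound on the number of extreme shortest paths in arbitrary dimensions," *European Symposium on Algorithms*, 2022.

[3] Bodlaender, H. L., Cygan, M., Kratsch, S., and Nederlof, J., "Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth," *Information and Computation*, 243 (2015), 86–111.

[4] Bodlaender, H. L., and Hagerup, T., "Parallel algorithms with optimal speedup for bounded treewidth," *SIAM Journal on Computing*, 27 (1998), 1725–46.

[5] Carstensen, P. J., *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*, doctoral dissertation, University of Michigan, 1983.

[6] Clarkson, K. L., and Shor, P. W., "Applications of random sampling in computational geometry, II," *Discrete and Computational Geometry*, 4 (1989), 387–421.

[7] Cygan, M., Nederlof, J., Pilipczuk, M., Pilipczuk, M., van Rooij, J. M. M., and Wojtaszczyk, J. O., "Solving connectivity problems parameterized by treewidth in single exponential time," *Symposium on Foundations of Computer Science*, 2011.

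[8] Eube, J., Luo, K., Reineccius, D., Röglin, H., and Schmidt, M., "Connected k-median with disjoint and non-disjoint clusters," arXiv:2507.02774, 2025.

[9] Fernández-Baca, D., and Slutzki, G., "Parametric problems on graphs of bounded tree-width," *Journal of Algorithms*, 16 (1994), 408–30.

[10] Fisher, W. D., "On grouping for maximum homogeneity," *Journal of the American Statistical Association*, 53 (1958), 789–98.

[11] Gajjar, K., and Radhakrishnan, J., "Parametric shortest paths in planar graphs," *Symposium on Foundations of Computer Science*, 2019.

[12] Hrubeš, P., and Yehudayoff, A., "Shadows of Newton polytopes," *Computational Complexity Conference*, 2021.

[13] Impagliazzo, R., and Paturi, R., "On the complexity of k-SAT," *Journal of Computer and System Sciences*, 62 (2001), 367–75.

[14] Inaba, M., Katoh, N., and Imai, H., "Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering," *Symposium on Computational Geometry*, 1994, 332–9.

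[15] Korhonen, T., "A single-exponential time 2-approximation algorithm for treewidth," *Symposium on Foundations of Computer Science*, 2021.

[16] Kumpulainen, I., and Tatti, N., "Finding coherent node groups in directed graphs," arXiv:2310.02993, 2023.

[17] Mulmuley, K., "Lower bounds in a parallel model without bit operations," *SIAM Journal on Computing*, 28 (1999), 1460–1509.

[18] Onn, S., and Rothblum, U. G., "Convex combinatorial optimization," *Discrete and Computational Geometry*, 32 (2004), 549–66. (The general setting for the convex maximization in Section 5.)

[19] Raykov, Y. P., and Little, M. A., "Scaffold-constrained subset dynamic programming for exact SSE clustering," arXiv:2609.30477, 2026.

[20] Wegner, G., "d-collapsing and nerves of families of convex sets," *Archiv der Mathematik*, 26 (1975), 317–21.
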